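# The Cost of Precision in Networks with Discrete Children of Continuous Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Bayesian networks with threshold-like sensors are naturally modeled as *augmented conditional linear Gaussian (CLG)* networks with softmax CPDs. The algorithm of Lerner, Segal and Koller computes their discrete posteriors and first two continuous moments exactly, apart from the error of a numerical integration. That error is not bounded, and the dimension of the integral grows with the number of sensors. We give a deterministic algorithm that returns the same quantities, and the posterior densities themselves, to $b$ guaranteed bits. For an input of $N$ bits whose continuous part has treewidth $w$, it takes time
$$(N+b)^{O(w)}\,2^{O(\sqrt{wb\log N})}$$
per entry of the discrete clique tables. The bound holds however sharp the sigmoids, small the variances or unlikely the evidence. In particular, error $\varepsilon$ costs $N^{O(w/\alpha)}\varepsilon^{-\alpha}$ for every $0<\alpha\le1$. Under the Exponential Time Hypothesis, the exponent $\sqrt{wb\log N}$ is optimal up to a constant factor. The method also improves the dependence on $\varepsilon$ of the known approximation schemes for the volume of knapsack polytopes.

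## 1 Introduction

A physical system is often observed through discrete readings of continuous quantities: an alarm sounds, or a relay closes. CLG networks, for which Lauritzen [14] gave an exact clique tree algorithm, cannot express such readings. Augmented CLG networks add them, usually as softmax conditional probability distributions (CPDs).

Murphy [18] treated these networks variationally. Lerner, Segal and Koller [16] inserted the softmax CPDs into Lauritzen's tree by numerical integration. Their main theorem states that the resulting discrete probabilities and first two moments are correct, except for the error of that integration. The theorem requires all the softmax CPDs of a continuous component to be integrated jointly. For a Gaussian chain with $n$ observed binary sensors, the integral has dimension $n$ and the quadrature grid has at least $2^n$ points. They also identify sharp sigmoids and unlikely evidence as sources of error.

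Other methods give partial remedies. Once the discrete variables are fixed the integrand is log-concave, so the randomized algorithm of Lovász and Vempala [17] applies, at a cost proportional to $\varepsilon^{-2}$ for relative error $\varepsilon$. Message passing with piecewise polynomials [20] or splines [6] exploits the graph, but we know of no bound for it that is uniform in the parameters and the evidence. The deterministic integration schemes of [5, 9] restrict the strength of the interactions. Infinitely sharp sensors lead to volumes of polytopes, whose exact computation is #P-hard even for tree-structured constraints [8, 21]. Deterministic schemes are known for cubes cut by a fixed number of constraints [2, 11] and for longest-path polytopes of bounded treewidth [1]. Their time bounds are at least linear in $1/\varepsilon$, and so exponential in the number of bits requested.

In this paper we replace the numerical caveat of [16] by a guarantee, and we determine its price. The integration dimension is replaced by the treewidth of the continuous part, and the number of bits enters the exponent only through its square root (Theorem 1). At accuracy $N^{-\beta}$, with $\beta\ge w$ fixed, an integral costs $N^{O(\sqrt{w\beta})}$, whereas the bounds of [1, 2, 11, 17] are $N^{\Omega(\beta)}$. We prove a matching lower bound of $N^{\Omega(\sqrt{w\beta})}$ for all large $\beta$ (Theorem 2).

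## 2 Hybrid Bayesian Networks

Our networks have three kinds of CPD. Given its discrete parents, a continuous variable is Gaussian, with positive variance and with a mean that is affine in its continuous parents. A discrete variable without continuous parents has a table. A discrete variable $A$ with continuous parents has, for each assignment to its discrete parents, a softmax
$$P(A=a\mid x)=\frac{e^{s_a(x)}}{\sum_i e^{s_i(x)}},$$
where the $s_i$ are affine.

The evidence $e$ may be both discrete and continuous; in the latter case $P(e)$ is a density. Parameters and observed values are rationals written in binary, and $N\ge2$ is the total input length. Running times count bit operations, and $\log$ is to base 2. Since $P(e)$ can be doubly exponentially small, we return probabilities in floating point.

Delete the observed variables from the moral graph. A *component* $\boldsymbol X$ is a connected component of the subgraph induced by the remaining continuous variables. We write $\mathrm{DN}(\boldsymbol X)$ for its unobserved discrete neighbors. The *continuous width* $w$ is the largest treewidth of a component, or 1 if that is larger.

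## 3 Inference in CLGs

Both Lauritzen's algorithm and its extension in [16] place each set $\mathrm{DN}(\boldsymbol X)$ in one clique. We keep this part of their design. A *discrete tree* is a clique tree on the unobserved discrete variables in which each $\mathrm{DN}(\boldsymbol X)$, and the unobserved discrete variables of each CPD, lie in a clique. Its *size* $S$ is its total number of table entries, with $S=1$ if all discrete variables are observed. Deleting the continuous and observed variables from the tree of [16] gives a discrete tree.

Fix a component $\boldsymbol X$ and an assignment $\boldsymbol a$ to $\mathrm{DN}(\boldsymbol X)$. Let $H_{\boldsymbol a}(x)$ be the product of the CPDs that mention a variable of $\boldsymbol X$, instantiated with $\boldsymbol a$ and $e$, and let $Z_{\boldsymbol X}(\boldsymbol a)=\int H_{\boldsymbol a}$. For an assignment $\boldsymbol d$ to all unobserved discrete variables,
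$$P(\boldsymbol d,e)=\phi(\boldsymbol d)\prod_{\boldsymbol X}Z_{\boldsymbol X}(\boldsymbol d_{\mathrm{DN}(\boldsymbol X)}),\tag{1}$$
where $\phi$ is the product of the other CPDs. Given $\boldsymbol d$ and $e$, the components are independent, with densities $H_{\boldsymbol a}/Z_{\boldsymbol X}(\boldsymbol a)$.

In a CLG network $H_{\boldsymbol a}$ is a multiple of a Gaussian, and its integral and moments have closed forms. In an augmented network, computing them is the whole remaining difficulty.

## 4 Inference in Augmented CLGs

Consider a Gaussian chain $X_1\to\cdots\to X_n$ with an observed sensor at each node. If every factor were a polynomial of moderate degree, we could integrate out the variables one at a time. A sharp sigmoid is not close to such a polynomial, but it fails to be so only in a thin slab around its threshold.

We therefore split the integrand into a smooth part, which we integrate directly, and corrections supported on thin slabs. Splittings of this kind are classical, as in Ewald summation. What we exploit is that each correction is again a problem of the same type, on the same graph, with a small fraction of the mass. We rescale to the slab and split again. Thinner slabs make each step more expensive but the recursion shallower, and balancing the two costs gives the square root.

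### 4.1 A normal form

A *ridge system* consists of nonzero rational linear forms $\ell_1,\dots,\ell_m$ on $\mathbb R^n$, compact rational intervals $I_j^0$, log-concave functions $f_j:I_j^0\to(0,1]$, and an integer $T\ge0$. We require that
$$P_0=\{y:\ell_j(y)\in I_j^0\text{ for all }j\}$$
be bounded with nonempty interior, so that $n\le m$. We also require that
$$F(y)=\prod_j f_j(\ell_j(y))\ge e^{-T}\quad\text{on }P_0.$$
Set $F=0$ outside $P_0$, and write $Z(P)=\int_PF$ and $Z=Z(P_0)$.

The *graph* of the system joins two variables if they occur in a common form. The system has *width* $w\ge1$ if this graph has treewidth at most $w$. It has *size* $N$ if:

- $m$, $T$ and the length of its rational data are at most $N$;
- for every $p$, in time $\mathrm{poly}(N+p)$, we can split each $I_j^0$ into at most two rational intervals, called *pieces*, and find on each piece a rational polynomial within $2^{-p}$ of $f_j$.

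**Lemma 1** *Given $\boldsymbol X$, $\boldsymbol a$ and an integer $p\ge1$, we can construct in time $\mathrm{poly}(N+p)$ a rational point $\hat x$ and a ridge system in variables $y=(x',u)$. The system has size $\mathrm{poly}(N+p)$, has $m=O(N)$ forms, and has an elimination order of width at most $w+1$ that starts with $u$. There is a positive function $F^*$ such that:*

*(a) $H_{\boldsymbol a}(\hat x+x')=C\int F^*(x',u)\,du$, where $C$ is computable to relative error $2^{-p}$ in the same time;*

*(b) $\int(1+|y|^2)\,|F^*-F|\le2^{-p}$;*

*(c) for a known $R_0=2^{\mathrm{poly}(N)}$ independent of $p$, we have $Z\ge1/R_0$ and $\int(1+|y|^2)F\le R_0$, and every unit linear form has variance at least $1/R_0$ under $F/Z$.*

The proof is in Appendix A. It recenters the factors at the posterior mode, which moves the effect of unlikely evidence into the constant $C$.

### 4.2 In-clique integration

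Fix a ridge system of width $w$. Number the variables so that, in the graph filled in by elimination, each has at most $w$ later neighbors. Such an order can be found in time $N^{O(w)}$ [3].

A *region* is a polytope $P\subseteq P_0$ with nonempty interior, obtained by confining each $\ell_j$ to a rational interval. Put
$$I_j(P)=\ell_j(P),\qquad W_j=|I_j(P)|,\qquad \hat I_j(P)=I_j(P)+[-2mW_j,2mW_j].$$
These intervals are computed by linear programming, and $P=\{y:\ell_j(y)\in I_j(P)\text{ for all }j\}$. If $P'\subseteq P$ then $\hat I_j(P')\subseteq\hat I_j(P)$.

A region may be extremely thin in oblique directions. We need an enclosing domain that has roughly its shape and still respects the graph. We obtain one from a variant of Dikin's ellipsoid.

**Lemma 2** *For each region $P$ we can compute in polynomial time a rational parallelepiped $Q\supseteq P$ with $\ell_j(Q)\subseteq\hat I_j(P)$ for all $j$. Given rational polynomials $g_j$ of degree at most $D$ and a monomial $q$ of degree at most two, we can compute $\int_Q q(y)\prod_jg_j(\ell_j(y))\,dy$ exactly in time $(m+D+L)^{O(w)}$, where $L$ is the bit length of the data.*

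**Proof:** Choose a rational $c\in P$. The quadratic function $E(y)=\sum_j\ell_j(y-c)^2/W_j^2$ is positive definite in $y-c$, and its cross terms are edges of the graph. Completing squares in the elimination order gives
$$E(y)=\sum_{i=1}^n d_i\,(y_i-\alpha_i(y))^2,$$
where $d_i>0$ and $\alpha_i$ is an affine function of the later neighbors of $i$. Choose powers of two $r_i$ with $m\le d_ir_i^2\le4m$, and let
$$Q=\{y:|y_i-\alpha_i(y)|\le r_i\text{ for all }i\}.$$
On $P$ we have $E\le m$, so $P\subseteq Q$. On $Q$ we have $E\le4mn\le4m^2$, so $|\ell_j(y-c)|\le2mW_j$.

Regard $q$ as a product of one-variable factors. For $i=1,\dots,n$, multiply the current factors containing $y_i$ and integrate between $\alpha_i-r_i$ and $\alpha_i+r_i$. The result is a polynomial in the later neighbors of $i$. Every polynomial formed has at most $w+1$ variables and degree at most $mD+n+2$.

To bound bit lengths, track for each polynomial the logarithms of a common denominator and of the sum of the absolute values of its coefficients. Both are subadditive under products, and one integration increases them by at most $\mathrm{poly}(m,D,L)$. Each factor is used once, so they remain polynomial. ∎

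### 4.3 Cutoffs and slabs

The next lemma uses Bernstein polynomials to separate a factor from its singular points.

**Lemma 3** *Let $I\subseteq\hat I$ be rational intervals, and let $0<\delta\le|I|$ and $0<\eta\le1$ be rational. Suppose $I$ is split into at most two pieces $J$, on each of which $f:I\to[0,1]$ is within $\eta$ of a given polynomial $p_J$ of degree at most $D$. Let $\mathcal E$ be the set of endpoints of the pieces. In time polynomial in $|\hat I|/\delta$, $D$ and the input length, we can compute polynomials $\chi$ and $g$ such that:*

*(a) $0\le\chi\le1$ on $\hat I$;*

*(b) $1-\chi(t)\le\eta$ for every $t\in I$ at distance more than $2\delta$ from $\mathcal E$;*

*(c) $|g-\chi f\mathbf 1_I|\le2\eta$ on $\hat I$.*

**Proof:** Let $t_0$ be the left end of $\hat I$. For $t\in\hat I$ put
$$Y_t=t_0+\frac{|\hat I|}{M}\,\mathrm{Bin}\Big(M,\frac{t-t_0}{|\hat I|}\Big).$$
Hoeffding's inequality gives $\Pr(|Y_t-t|\ge\delta)\le\theta:=2\exp(-2M\delta^2/|\hat I|^2)$. Put $G=2(2|\hat I|/\delta)^D$ and choose $M$ so that $\theta\le\eta/(2G+2)$. A polynomially large $M$ suffices.

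Let $J^\circ$ consist of the points of $J$ at distance at least $\delta$ from both its ends. Define
$$\chi_J(t)=\Pr(Y_t\in J^\circ),\qquad\chi=\sum_J\chi_J,\qquad g=\sum_Jp_J\chi_J.$$
These are rational polynomials in $t$. The sets $J^\circ$ are disjoint, which gives (a). If $t\in J$ is as in (b), then $|Y_t-t|<\delta$ implies $Y_t\in J^\circ$, which gives (b).

If $\chi_J\not\equiv0$ then $|J|\ge2\delta$. Recall Chebyshev's bound: a polynomial of degree $D$ bounded by 1 on $[-1,1]$ is bounded by $(2|z|)^D$ at every $|z|\ge1$. Since $|p_J|\le2$ on $J$, it gives $|p_J|\le G$ on $\hat I$. Now write
$$g-\chi f\mathbf 1_I=\sum_J\chi_J\,(p_J-f\mathbf 1_I).$$
At a point $t$, the terms with $t\in J$ total at most $\eta$ in absolute value. Each other term has $\chi_J(t)\le\theta$, and so is at most $\eta/2$. This gives (c). ∎

The recursion makes progress because thin slabs carry little mass. The proof is a standard contraction argument for log-concave functions.

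**Lemma 4** *Let $P$ be a region, $v$ a nonzero linear form, and $W=|v(P)|$. For every interval $B$ of length $\delta>0$,*
$$Z(P\cap v^{-1}(B))\le 8(n+T)\,\frac{\delta}{W}\,Z(P).$$

**Proof:** Choose $z\in P$ with $v(z)$ at distance at least $W/2$ from the midpoint of $B$. For $0\le s\le1/(2(n+T))$, the map $y\mapsto(1-s)y+sz$ sends $P$ into itself. By log-concavity and $e^{-T}\le F\le1$,
$$F((1-s)y+sz)\ge F(y)^{1-s}F(z)^s\ge e^{-sT}F(y).$$
Since $(1-s)^ne^{-sT}\ge1-s(n+T)\ge1/2$, the image of the slab has at least half the mass of the slab.

Take $s=0,\,2\delta/W,\,4\delta/W,\dots$ within the allowed range. Under $v$, the images lie in intervals of length at most $\delta$ whose midpoints are at least $\delta$ apart. They therefore overlap only in null sets, and there are at least $W/(4\delta(n+T))$ of them. ∎

### 4.4 The algorithm

A *node* $\nu$ consists of a region $P$ and polynomials $\omega_1,\dots,\omega_m$ with $0\le\omega_j\le1$ on $\hat I_j(P)$. It represents the function
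$$G_\nu(y)=\mathbf 1_P(y)\,F(y)\prod_j\omega_j(\ell_j(y)).$$
This function need not be log-concave. We use only that it lies between $0$ and $\mathbf 1_PF$.

For a target of $b\ge1$ bits, set
$$h=\Big\lceil\sqrt{b\log(18m)/w}\,\Big\rceil,\qquad k=\Big\lceil\frac{b+1}{h}\Big\rceil,\qquad K=144\,m(n+T)\,2^h.$$
Let $\eta$ be the largest power of two satisfying
$$5m\eta\,(18m)^k(6m^2)^n\,3^T\le2^{-b-1}.\tag{2}$$
We compute the pieces and polynomials of each $f_j$ once, to accuracy $\eta$. At a node we intersect these pieces with $I_j(P)$. The procedure is given in Fig. 1.

---

Start with the root $(P_0;1,\dots,1)$ at depth 0, and with $\tilde F=0$.

**For** each node $\nu=(P;\omega_1,\dots,\omega_m)$ of depth less than $k$:

1. Compute $I_j(P)$, $W_j$ and the parallelepiped $Q$ of Lemma 2.
2. For each $j$, let $\delta_j$ be the power of two in $(W_j/2K,\,W_j/K]$. Apply Lemma 3 to $f_j$, $I_j(P)$, $\hat I_j(P)$, $\delta_j$ and $\eta$, obtaining $\mathcal E_j$, $\chi_j$ and $g_j$.
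3. Add $M_\nu=\mathbf 1_Q\prod_j(\omega_jg_j)\circ\ell_j$ to $\tilde F$.
4. For each $j$, and each cell $B=[t\delta_j,(t+1)\delta_j]$, $t\in\mathbb Z$, within distance $2\delta_j$ of $\mathcal E_j$, create a child with region $P\cap\ell_j^{-1}(B)$, provided this set has interior. Its polynomials are $\omega_i\chi_i$ for $i<j$, $\omega_j(1-\chi_j)$ for $i=j$, and $\omega_i$ for $i>j$.

Return $\tilde F$.

Figure 1: Outline of the integration procedure

---

The children are valid nodes, by Lemma 3(a) and the nesting of the intervals $\hat I_j$. Each $\mathcal E_j$ has at most three points, and each point is within $2\delta_j$ of at most six cells. A node therefore has at most $18m$ children.

The full inference algorithm applies Lemma 1 and Fig. 1 to every pair $(\boldsymbol X,\boldsymbol a)$. It then runs sum-product on the discrete tree, using (1).

## 5 Analysis

We first analyze the integration procedure.

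**Proposition 1** *For a ridge system of size $N$ and width $w$, the function $\tilde F$ of Fig. 1 satisfies*
$$\int|\tilde F-F|\le2^{-b}Z.$$
*It vanishes outside $c+6m^2(P_0-c)$ for some $c\in P_0$. The function $\tilde F$, and its exact integrals against all monomials of degree at most two, are computed in time $(N+b)^{O(w)}2^{O(\sqrt{wb\log(2m)})}$.*

**Proof:** *Support.* Every $M_\nu$ and $G_\nu$ vanishes outside
$$\Omega=\{y:\ell_j(y)\in\hat I_j(P_0)\text{ for all }j\}.$$
Let $c$ be the average of $2m$ points of $P_0$, one maximizer and one minimizer of each $\ell_j$. With $W_j$ taken at $P_0$, the value $\ell_j(c)$ is at distance at least $W_j/2m$ from both ends of $I_j(P_0)$. For $y\in\Omega$ we have $|\ell_j(y-c)|\le3mW_j$, so $c+(y-c)/(6m^2)\in P_0$. This proves the claim about the support, and gives
$$\operatorname{vol}\Omega\le(6m^2)^n\operatorname{vol}P_0\le(6m^2)^ne^TZ.\tag{3}$$

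*One step.* We claim that, almost everywhere,
$$\Big|G_\nu-M_\nu-\sum_{\nu'\text{ child of }\nu}G_{\nu'}\Big|\le5m\eta.\tag{4}$$
Evaluate each function with index $j$ at $\ell_j(y)$, and multiply $G_\nu$ by the identity
$$1=\prod_j\chi_j+\sum_j(1-\chi_j)\prod_{i<j}\chi_i.$$
The first term becomes $\prod_j\omega_j\chi_jf_j\mathbf 1_{I_j(P)}$. Outside $Q$, both this and $M_\nu$ vanish. On $Q$ its factors lie in $[0,1]$, and by Lemma 3(c) they are within $2\eta$ of the factors of $M_\nu$. The two products thus differ by at most $(1+2\eta)^m-1\le4m\eta$.

Now take the $j$th term of the sum. Where $\ell_j(y)$ lies in one of the cells of step 4, it equals the sum of the children with index $j$, almost everywhere. Elsewhere those children vanish, and the term is at most $\eta$ by Lemma 3(b). This proves (4).

*Total error.* By Lemma 4, the region $P'$ of a child has $Z(P')\le8(n+T)Z(P)/K$. Summing over at most $18m$ children gives at most $2^{-h}Z(P)$. Hence
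$$\sum_{\nu\text{ at depth }k}\int G_\nu\le2^{-hk}Z\le2^{-b-1}Z.$$
At most $(18m)^k$ nodes have depth less than $k$. Sum (4) over them and integrate over $\Omega$. The functions $G_\nu$ at depths $1,\dots,k-1$ cancel, and by (2) and (3) the errors total at most $2^{-b-1}Z$. Since the root represents $F$, the error bound follows.

*Time.* Put $\Lambda=N+b$. Then $k\le b+1$ and $\log(1/\eta)=\mathrm{poly}(\Lambda)$.

Store a region as the input intervals together with the cells on its path from the root. Suppose the endpoints of these cells are multiples of $2^{-s}$, with $s\ge0$. The forms $\ell_j$ never change, so Cramer's rule gives $W_j\ge2^{-s-\mathrm{poly}(N)}$. Since $\delta_j>W_j/2K$, the value of $s$ grows by at most $\mathrm{poly}(N)+\log K$ per level. All regions therefore have descriptions of length $\mathrm{poly}(\Lambda)$.

We have $|\hat I_j(P)|/\delta_j=O(mK)$, and each $\omega_j$ is a product of at most $k$ cutoffs or their complements. All degrees and coefficient lengths are thus $\mathrm{poly}(\Lambda,K)$. By Lemma 2 a node costs $(\Lambda2^h)^{O(w)}$. The total time is $(18m)^k(\Lambda2^h)^{O(w)}$, and
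$$k\log(18m)+hw=O\Big(\sqrt{wb\log(2m)}+w+\log(2m)\Big).\qquad∎$$

We can now state the main result. Errors in moments are measured in units of the posterior standard deviation, so the guarantee does not depend on the units of the variables.

**Theorem 1** *Consider an augmented CLG network and evidence $e$, of total length $N$ and continuous width $w$, together with a discrete tree of size $S$. For each component $\boldsymbol X$ fix a query set $\boldsymbol A\subseteq\mathrm{DN}(\boldsymbol X)$, possibly empty. Let $\varepsilon=2^{-b}$. In time*
$$S\,(N+b)^{O(w)}\,2^{O(\sqrt{wb\log N})},$$
*a deterministic algorithm decides whether $P(e)>0$, and if so returns the following.*

*(i) $P(e)$, and the posterior probability of every assignment to every clique of the discrete tree, with relative error at most $\varepsilon$.*

*(ii) For every $\boldsymbol X$ and every value of $\boldsymbol A$ with positive posterior probability, estimates $\hat\mu,\hat\Sigma$ of the mean $\mu$ and covariance $\Sigma$ of $\boldsymbol X$ given that value and $e$. For all vectors $v$ they satisfy*
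$$|v^\top(\hat\mu-\mu)|\le\varepsilon\sqrt{v^\top\Sigma v},\qquad|v^\top(\hat\Sigma-\Sigma)v|\le\varepsilon\,v^\top\Sigma v.$$

*(iii) For each of these conditional distributions, an explicit piecewise polynomial function within $L_1$ distance $\varepsilon$ of its density.*

*For every $0<\alpha\le1$, the running time is at most $S\,N^{O(w/\alpha)}\varepsilon^{-\alpha}$.*

**Proof:** Let $\varepsilon_0=\varepsilon/(C'N)$ for a large constant $C'$. We first treat one component and one full assignment $\boldsymbol a$ to its discrete neighbors.

Apply Lemma 1 with $p=\lceil\log(1/\varepsilon_0)+C'\log(2R_0)\rceil$. By parts (b) and (c), replacing $F^*$ by $F$ changes the integral by a factor $1\pm\varepsilon_0$ and the normalized density by at most $\varepsilon_0$ in $L_1$. It changes the mean and variance of each unit linear form by at most $2^{-p}(2R_0)^{O(1)}$. Since those variances are at least $1/R_0$, these changes meet the bounds in (ii) with $\varepsilon_0$.

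Next apply Proposition 1 with $b'$ bits. The normalized functions $F/Z$ and $\tilde F/\int\tilde F$ differ by at most $\xi=2^{2-b'}$ in $L_1$. Let $v$ be a nonzero linear form, with mean $\bar v$ and variance $\sigma^2$ under $F/Z$, and let $W=|v(P_0)|$. The slab $|v-\bar v|\le2\sigma$ has probability at least $3/4$, so Lemma 4 gives $W\le43(n+T)\sigma$. On the supports of $F$ and $\tilde F$ we therefore have
$$|v-\bar v|\le6m^2W\le\kappa\sigma,\qquad\kappa=258\,m^2(n+T).$$
Passing to $\tilde F$ changes the mean of $v$ by at most $\xi\kappa\sigma$, and its variance by at most $(\xi+\xi^2)\kappa^2\sigma^2$. As $\kappa=\mathrm{poly}(N+b)$, taking $b'=b+O(\log(N+b))$ gives accuracy $\varepsilon_0$ for all $v$ at once.

The variables $u$ come first in the elimination order. Integrating them out of $M_\nu$, as in Lemma 2, leaves a product of polynomials on a parallelepiped, and does not increase the $L_1$ error. We have thus obtained $Z_{\boldsymbol X}(\boldsymbol a)$, the moments and the density, each with accuracy $O(\varepsilon_0)$. There are at most $NS$ pairs $(\boldsymbol X,\boldsymbol a)$.

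We now combine these results. The factors of $\phi$ in (1) are table entries, or Gaussian densities and softmaxes at rational points. We compute each to relative error $\varepsilon_0$, keeping zeros exact. The right side of (1) has $O(N)$ nonnegative factors, so every sum of such products has relative error $O(N\varepsilon_0)$. Division-free sum-product computes the clique marginals with $S\,\mathrm{poly}(N)$ additions and multiplications of nonnegative numbers. Mantissas of $b+O(\log(NS))$ bits and exponents of polynomial length suffice. Normalizing gives (i).

Finally, the distribution of $\boldsymbol X$ given a value of $\boldsymbol A$ is a mixture over full assignments $\boldsymbol a$. Its weights $\pi_{\boldsymbol a}$ and its components are known with accuracy $\zeta=O(N\varepsilon_0)$, which gives (iii). For a linear form $v$, let $\bar v_{\boldsymbol a},\sigma_{\boldsymbol a}^2$ be its mean and variance in a component, and $\bar v,\sigma^2$ those in the mixture. Then
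$$\sigma^2=\sum_{\boldsymbol a}\pi_{\boldsymbol a}\big(\sigma_{\boldsymbol a}^2+(\bar v_{\boldsymbol a}-\bar v)^2\big).$$
The estimated first moment about $\bar v$ has error $O(\zeta)\sum\pi_{\boldsymbol a}(\sigma_{\boldsymbol a}+|\bar v_{\boldsymbol a}-\bar v|)$, which is $O(\zeta)\sigma$ by Cauchy–Schwarz. In the estimated second moment about $\bar v$, each summand of the display has relative error $O(\zeta)$. This gives (ii). Polynomial precision suffices for this last arithmetic, since all moments are at most $2^{\mathrm{poly}(N)}$ and $\sigma^2\ge2^{-\mathrm{poly}(N)}|v|^2$.

The time bound follows from Proposition 1, as $m=O(N)$. For its second form, use $C\sqrt{wb\log N}\le\alpha b/2+C^2w\log N/(2\alpha)$ and $b^{O(w)}\le(2w/\alpha)^{O(w)}2^{\alpha b/2}$. ∎

The same procedure handles hard constraints.

**Corollary 1** *The volume of a rational polytope, given by inequalities of total length $N$ whose graph has treewidth at most $w\ge1$, can be computed deterministically to relative error $2^{-b}$ in time $(N+b)^{O(w)}2^{O(\sqrt{wb\log N})}$. The same bound holds with $w=2r$ for $\{x\in[0,1]^n:Ax\le c\}$, where $A$ has $r$ rows with entries of arbitrary sign.*

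**Proof:** Linear programming detects volume zero, and otherwise supplies the intervals $I_j^0$. Apply Proposition 1 with $f_j=1$ and $T=0$.

For the second claim we use a minimal-span basis, as in trellis decoding [13]. Call $i$ a pivot if column $i$ of $A$ is not in the span of the earlier columns. There are at most $r$ pivots. For each other $i$, choose $z_i\in\ker A$ whose last nonzero position is $i$ and whose first nonzero position $s(i)$ is as large as possible. The $s(i)$ are distinct, since otherwise a subtraction would increase one of them. The number of $z_i$ with $s(i)\le t\le i$ is therefore at most $t-(t-1-r)=r+1$.

Change to the basis formed by the $z_i$ and the unit vectors of the pivots. This scales the volume by a known rational. The rows of $A$ now involve only pivots. The coordinate $x_t$ involves only pivots and the $z_i$ just counted, and these sets, for $t=1,\dots,n$, form a path decomposition of width at most $2r$. ∎

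## 6 A Matching Lower Bound

One might hope for time polynomial in $N$ and $b$. We show that the exponent in Theorem 1 cannot be lowered by more than a constant factor. We use the following consequence of the Exponential Time Hypothesis (ETH) [12, 7]: for some $c_0>0$, no deterministic algorithm decides 3-colorability of $n$-vertex graphs of maximum degree four in time $O(2^{c_0n})$. The first step below packs equations into digits, as in the $k$-SUM reduction of [19].

**Theorem 2** *Assume ETH. There are absolute constants $c,C_0>0$ such that, for all integers $w\ge2$ and $\beta\ge C_0w^3$, no deterministic algorithm computes $P(e)$ with absolute error $N^{-\beta}$ in time $O(N^{c\sqrt{w\beta}})$ on networks of continuous width at most $w$. This holds even if every discrete variable is an observed binary sigmoid leaf and there is no other evidence.*

For these networks $S=1$ and $P(e)\le1$, so Theorem 1 solves the problem in time $N^{O(\sqrt{w\beta})}$.

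**Proof:** Take $C_0\ge1$, and put $r=w-1$ and $k=\lfloor\sqrt{w\beta}\rfloor\ge w^2$. Consider a graph of maximum degree four with at least one edge and with $n$ vertices, where $n$ is large in terms of $w$ and $\beta$. All constants in exponents below are absolute.

*From colorings to vector sums.* Give each end of each edge its own color in $\{0,1,2\}$. At most three equalities per vertex express that the ends at that vertex agree. Divide the vertices into $r$ blocks of size at most $\lceil n/r\rceil$. In each block, number the equalities $t=0,1,\dots$ and form the sum of $3^t$ times the difference of the two sides of equality $t$. The differences lie in $[-2,2]$, so this *block sum* vanishes exactly when all the equalities of the block hold.

Classify the edges by the blocks of their endpoints, and divide each class into groups of at most $\lceil n/k\rceil$ edges. This can be done with $g\le2k+r^2\le3k$ groups. A coloring of the edge ends of group $i$ contributes to at most two block sums. Let $L_i\subset\mathbb Z^2$ be the set of contributions of those colorings in which the two ends of every edge differ. The second coordinate is 0 if the group meets only one block. We have $|L_i|\le6^{\lceil n/k\rceil}$, and all coordinates are at most $M=2\cdot3^{3\lceil n/r\rceil}$ in absolute value.

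Identify $(p_1,p_2)$ with the point $(p_1,p_2,p_1^2+p_2^2)\in\mathbb R^3$. Let $A_i:\mathbb R^3\to\mathbb R^r$ copy the one or two relevant coordinates to the positions of their blocks. The graph is 3-colorable if and only if $\sum_iA_ip^{(i)}=0$ for some choice of $p^{(i)}\in L_i$.

*From vector sums to convex events.* Let $K_i\subset\mathbb R^3$ be the convex hull of $L_i$ and the lifts of $(0,0),(1,0),(0,1),(2,0)$. Its volume is at least $1/3$. Put $D=8M^2$ and $\eta=1/(4gD)$. For $p\in L_i$ define
$$d_p(z)=z_3-2p_1z_1-2p_2z_2+p_1^2+p_2^2,\qquad C_{i,p}=\{z\in K_i:d_p(z)<\eta\}.$$
On lifted points, the affine function $d_p$ is the squared planar distance to $p$. It is therefore 0 at $p$ and lies in $[1,D]$ at all the other points defining $K_i$. Writing points of $K_i$ as convex combinations, we get
$$p+\frac{\eta}{2D}(K_i-p)\ \subseteq\ C_{i,p}\ \subseteq\ \Big\{z:\|z-p\|_\infty\le\frac1{4g}\Big\}.\tag{5}$$

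Let $V_1,\dots,V_g$ be independent Gaussian vectors with distribution $\mathcal N(0,D^2I_3)$. Their density on $K_i$ is $\Omega(D^{-3})$, so (5) gives $\Pr(V_i\in C_{i,p})\ge(gD)^{-O(1)}$. For $U\subseteq\{1,\dots,g\}$, let $E_U$ be the event that

- $V_i\in K_i$ for all $i$;
- $d_p(V_i)\ge\eta$ for all $i\in U$ and $p\in L_i$;
- $\|\sum_iA_iV_i\|_\infty\le1/2$.

By inclusion–exclusion, $\Delta=\sum_U(-1)^{|U|}\Pr(E_U)$ is the probability that every $V_i$ lies in some cap $C_{i,p^{(i)}}$ and the third condition holds. When the $V_i$ lie in such caps, (5) puts $\sum A_iV_i$ within $1/4$ of the integer vector $\sum A_ip^{(i)}$. The third condition then holds exactly when that vector is zero. Thus $\Delta=0$ if the graph is not 3-colorable, and $\Delta\ge2^{-C_1kn/w}$ if it is, for an absolute constant $C_1$.

*The networks.* Fix $U$ and put $\sigma=2^{-n^2}$. The coordinates of the $V_i$ are root variables. Each block has a running sum, initially zero. Going through the groups in order, whenever a coordinate of $V_i$ contributes to a block we create a variable equal to the current sum of that block, plus that coordinate, plus $\mathcal N(0,\sigma^2)$ noise. Blocks that receive no contribution are ignored.

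The event $E_U$ is a conjunction of $q=2^{O(n/k)}$ affine inequalities $\lambda\ge0$, which we write with nonzero integer linear parts. For each we add a binary leaf, observed to be on, with $P(\text{on})=1/(1+e^{-\lambda/\sigma})$. The leaves for the third condition read the final running sums.

Without the noise, each $\lambda$ is Gaussian with variance at least 1. Outside an event of probability $O(qg\sqrt\sigma)$, every noiseless $|\lambda|$ is at least $2\sqrt\sigma$, and every accumulated noise is at most $\sqrt\sigma$ in absolute value. Each sigmoid is then within $e^{-1/\sqrt\sigma}$ of the indicator of its inequality. Hence $|P(e)-\Pr(E_U)|\le2^{-\Omega(n^2)}$.

For the width, use a path of bags that always contain the current sums. Group $i$ needs three bags in succession. They add, respectively, $V_{i,1}$ and its new sum; $V_{i,1}$ and $V_{i,2}$; and $V_{i,2}$ and its new sum, if any. Attach $\{V_{i,1},V_{i,2},V_{i,3}\}$ to the middle bag. No bag has more than $r+2=w+1$ variables.

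*Accounting.* The facets of $K_i$ are found by trying all triples of points. Each network is thus built in time $2^{O(n/k)}$, and has length at most $2^{Cn/k}$ for an absolute constant $C\ge2C_1$. Pad it with isolated Gaussian variables until $2^{Cn/k}\le N\le2^{Cn/k+1}$. Since $\beta\ge k^2/w$,
$$N^{-\beta}\le2^{-Ckn/w}\le2^{-2C_1kn/w}.$$
There are at most $2^{3k}$ networks, a number independent of $n$. For large $n$, estimates of their $P(e)$ with error $N^{-\beta}$ therefore determine whether $\Delta=0$.

An algorithm as in the statement would decide 3-colorability in time $2^{O(n/k)}+O(2^{2cCn})$, because $\sqrt{w\beta}\le2k$. Take $c=c_0/(2C)$, and take $C_0$ large enough that the first term is $O(2^{c_0n})$. This contradicts ETH. ∎

## 7 Discussion

For softmax CPDs, Theorem 1 strengthens the theorem of [16] in three ways. The integration error is bounded, in relative terms and for all evidence. The guarantee covers the whole density as well as two moments. The cost depends on the treewidth of the continuous part instead of the number of sensors, so the chain of Section 1, which has $S=w=1$, is solved to any inverse polynomial accuracy in polynomial time.

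At fixed width, the factor $\varepsilon^{-\alpha}$ also improves on the $\varepsilon^{-2}$ of randomized log-concave integration [17], although sampling remains the better choice when the width is large. For a cube cut by $r$ linear constraints, Corollary 1 replaces the factors $\varepsilon^{-(r+1)}$ of [2] and $\varepsilon^{-O(r)}$ of [11] by $\varepsilon^{-\alpha}$. It also removes their sign restrictions for several constraints. The degree of the polynomial in $N$ grows as $\alpha$ decreases, and Theorem 2 shows that for our networks this is unavoidable under ETH.

The result has limits. Unlike the procedure of [16], it covers neither arbitrary CPDs for the discrete children nor zero variances. Like that procedure, it enumerates the unobserved discrete neighbors of each component. Some such cost must remain, since even approximate inference in CLG polytrees is NP-hard [15]. The lower bound is proved for $w\ge2$ and $\beta\ge C_0w^3$, and we have not determined the exponent at lower precision. Finally, we have not implemented the algorithm, and the polynomial degrees in Lemma 3 would have to be reduced considerably before it could compete with quadrature on small networks.

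## A Proof of Lemma 1

**Removing the denominators.** The substitution $t=e^u$ gives the following identity, a form of the multinomial-Poisson transformation [4]:
$$\frac{e^{s_a}}{\sum_ie^{s_i}}=\int_{-\infty}^\infty\exp\Big(u+s_a-\sum_ie^{u+s_i}\Big)\,du.$$
Introduce one variable $u$ for each softmax in $H_{\boldsymbol a}$. Up to the Gaussian normalizing constants, $H_{\boldsymbol a}(x)=\int e^{-\Phi(x,u)}du$. Here $\Phi$ is the sum of an affine function and $m=O(N)$ terms, each a positive multiple of the square, or the exponential, of a nonconstant affine function. Let $\ell_j$ be the linear parts of these functions.

The neighbors of each $u$ form a clique of the moral graph inside $\boldsymbol X$, so there are at most $w+1$ of them. Eliminating the $u$ first therefore gives width at most $w+1$.

**Recentering.** The sum of the squares in $\Phi$ is positive definite in $x$, because the CPDs of the variables of $\boldsymbol X$ contribute a unit triangular family of forms. Its coefficients are rational, so its eigenvalues lie between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. The Hessian of the convex function $-\ln H_{\boldsymbol a}$ obeys bounds of the same form, and its minimizer has norm at most $2^{\mathrm{poly}(N)}$.

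For any $p'\ge1$, the ellipsoid method [10] thus finds in time $\mathrm{poly}(N+p')$ a rational $\hat x$ at which the gradient has norm at most $2^{-p'}$. For each softmax choose a rational $\hat u$ within $2^{-p'}$ of $-\ln\sum_ie^{s_i(\hat x)}$. Without this rounding, the $u$-derivatives of $\Phi$ would vanish and its $x$-gradient would be that of $-\ln H_{\boldsymbol a}$. So at $\hat y=(\hat x,\hat u)$, the gradient $\gamma=\nabla\Phi(\hat y)$ has norm at most $2^{\mathrm{poly}(N)-p'}$.

Subtracting the tangent of each term at $\hat y$ gives
$$\Phi(\hat y+y)=\Phi(\hat y)+\gamma\cdot y+\Psi(y),\qquad\Psi(y)=\sum_j\psi_j(\ell_j(y)).$$
Each $\psi_j(t)$ is either $q_jt^2$ or $\pi_j(e^t-1-t)$, where $\pi_j=e^{-c_j}$ and $c_j$ is rational. The $\pi_j$ of one softmax sum to a number in $[1/2,2]$. Every $\psi_j$ is convex and nonnegative, and vanishes at 0.

Put $F^*=e^{-\gamma\cdot y-\Psi}$. Then (a) holds, with $C$ equal to $e^{-\Phi(\hat y)}$ times the Gaussian constants. We can compute $\ln C$ to the required additive accuracy.

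**Growth.** There is a known $\rho=2^{\mathrm{poly}(N)}$, independent of $p'$, such that
$$\Psi(y)\le1\ \text{ if }\|y\|_\infty\le1/\rho,\qquad\Psi(y)\ge\|y\|_1/\rho-1\ \text{ for all }y.\tag{6}$$
To see this, take a ball of radius $2^{-\mathrm{poly}(N)}$ on which all $|\ell_j(y)|\le1$, and use $t^2/3\le e^t-1-t\le t^2$ for $|t|\le1$. The upper bound follows at once.

For the lower bound, the squares sum to at least $2^{-\mathrm{poly}(N)}|x'|^2$. Each $u$ occurs in a term with $\pi_j=\Omega(1/N)$, whose form is $u$ plus a linear function of $x'$. Hence $\Psi(y)\ge2^{-\mathrm{poly}(N)}|y|^2$ on the ball. Convexity and $\Psi(0)=0$ give linear growth outside it.

**Truncation.** Let $\tau\ge1$ be an integer and put $R=\rho(\tau+1)\max_j\|\ell_j\|_\infty$. Choose a rational interval $I_j^0\subseteq[-R,R]$ that contains $\{t\in[-R,R]:\psi_j(t)\le\tau\}$ and on which $\psi_j\le\tau+1$.

Bisection finds such an interval in polynomial time. Indeed $\psi_j$ is monotone on each side of 0, and its derivative is $2q_jt$ or $\psi_j(t)+\pi_jt$, which is at most $2^{\mathrm{poly}(N)}\tau$ in absolute value wherever $|t|\le R$ and $\psi_j\le\tau+1$. At such points an exponential term also satisfies
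$$e^{t-c_j}=\psi_j(t)+\pi_j(1+t)\le\tau+3+2R,\tag{7}$$
so much larger exponentials never need to be evaluated.

Set $f_j=e^{-\psi_j}$ and $T=m(\tau+1)$. The forms $\ell_j$ span, so $P_0$ is bounded. By (6) it contains $\{\Psi\le\tau\}$, and hence the cube $\|y\|_\infty\le1/\rho$. On this cube $F\ge1/e$, and everywhere $F\le e^{1-\|y\|_1/\rho}$. These two bounds give (c).

Outside $P_0$ we have $e^{-\Psi}\le e^{-\tau/2}e^{-\Psi/2}$. Also $|e^{-\gamma\cdot y}-1|\le|\gamma\cdot y|\,e^{|\gamma\cdot y|}$. If $\|\gamma\|_\infty\le1/(4\rho)$, then (6) yields
$$\int(1+|y|^2)\,|F^*-F|\le2^{\mathrm{poly}(N)}\big(\|\gamma\|_\infty+e^{-\tau/2}\big).$$
Choosing $p'$ and $\tau$ of order $\mathrm{poly}(N)+O(p)$ proves (b).

**Pieces.** Suppose accuracy $2^{-s}$ is requested. A quadratic $\psi_j$ is already a polynomial. Otherwise write $\psi_j(t)=e^{t-c_j}-\pi_j(1+t)$, and approximate the second term by rounding $\pi_j$. Split $I_j^0$ at $t=c_j-s-4$. On the left piece, drop $e^{t-c_j}$. On the right piece, (7) confines $t-c_j$ to a range of polynomial size, so a Taylor polynomial of polynomial degree suffices.

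This gives polynomials within $2^{-s-3}$ of $\psi_j\in[0,\tau+1]$. Composing them with a Taylor polynomial that is within $2^{-s-1}$ of $e^{-z}$ on $[-1,\tau+2]$ approximates $f_j$ to within $2^{-s}$, in time $\mathrm{poly}(N+p+s)$. ∎
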